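# A Near-Tight Lower Bound for Maximum Likelihood Ordering in Multilocation Inventory Systems with Exponential Demand

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhong, Yuan and He proposed DD2LI, which orders as if the maximum likelihood estimate of the demand parameter were correct, and gave a logarithmic regret bound for two locations. We study how far this guarantee extends to larger transshipment networks with fully observed, independent exponential demands. Regret is measured per unit of total mean demand. For every fixed price and purchase cost and every large horizon $T$, we construct a network with one-way links and $\Theta(T\log^5T)$ locations on which DD2LI has regret $\Omega(\sqrt T/\log^{5/2}T)$. Together with an upper bound, this shows that the best constant in a $\log T$ bound for DD2LI, valid for all horizons and all $n$-location networks, is $\sqrt n$ up to logarithmic factors. The loss is avoidable. An algorithm that reweights the observations by shadow prices has regret $O(\log T)$ uniformly over all networks, which is the optimal worst-case order.

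**Keywords:** transshipment; maximum likelihood; regret lower bound; optimizer's curse; shadow prices

## 1. Introduction

A firm that sells a perishable product at several locations can move surplus stock to places that have run out. When demand is unknown, a common way to set orders is to fit a parametric model and then optimize against the fitted model.

Zhong, Yuan and He [1] analyze this method for two locations under the name DD2LI. They give an $O(\sqrt T)$ regret bound, and an $O(\log T)$ bound when the optimal order is Lipschitz in the parameter. Their first experiment uses independent exponential demands, and they list larger networks as an open direction. Their algorithm is defined on any network, and one might expect its relative performance not to deteriorate. Each new location brings one parameter and one observation per period, so every mean is estimated equally well whatever the size of the network.

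This paper shows that the expectation is false. We keep the algorithm, the common price $p$, the common purchase cost $c<p$, and fully observed independent exponential demands. Only the number of locations and the transshipment costs change. Write $R_T$ for regret and $|\mu|$ for total mean demand.

Our main results are as follows. First, for every large $T$ there is a network with $\Theta(T\log^5T)$ locations on which DD2LI has
$$R_T=\Omega\big(|\mu|\sqrt T/\log^{5/2}T\big),$$
however ties between optimal orders are broken (Theorem 3). Second, the example is nearly the worst possible in both horizon and size, since DD2LI always has $R_T=O(|\mu|\min\{\sqrt T,\sqrt n\log T\})$ on $n$ locations (Theorem 1). Third, changing only the estimation step gives $R_T\le p|\mu|(7+3\log T)$ on every network (Theorem 2). No policy has a better worst-case order (Proposition 1).

The main contribution is the lower bound. It shows that correctly specified maximum likelihood ordering can be polynomially worse than another policy in a standard concave inventory model. The network grows with the horizon, so the result does not conflict with the two-location bound of [1].

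Section 2 reviews related work, and Sections 3 and 4 set up the model. Section 5 presents the two algorithms and their upper bounds. Section 6 contains the construction, and Section 7 concludes.

## 2. Literature Review

### 2.1. Multilocation Inventory Systems with Transshipment

Inventory pooling goes back to Eppen [2], and Robinson [3] studied centralized transshipment among many locations. Herer, Tzur and Yücesan [4] use dual prices of the transshipment problem as stochastic gradients for the order levels. We use the same prices to update a parameter estimate. Distributionally robust orders are studied in [5,6], and an interpretable multilocation policy is proposed in [7].

### 2.2. Data-Driven Inventory Management

Logarithmic regret for the newsvendor is studied in [8]. Lyu et al. [9] prove matching bounds for sample average approximation under strong convexity, and Chen and Ma [10] describe the rates between the logarithmic and square-root regimes. The logarithmic bounds in these works depend on the curvature of the objective, whereas ours need no curvature assumption. Liyanage and Shanthikumar [11] showed that the plug-in order can be improved for one exponential newsvendor. The conjugate-prior calculation behind our Proposition 1 is classical [12].

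For a fixed smooth problem and a correct model, Elmachtoub et al. [13] show that maximum likelihood followed by optimization asymptotically dominates both sample average approximation and integrated estimation. Our example shows that it can be far from optimal when the network size is comparable to the sample size.

The closest negative results we know are those of Shalev-Shwartz et al. [14] and Feldman [15]. They show that empirical risk minimization can fail in high-dimensional convex problems that online methods solve, using specially designed losses and distributions. Cameron et al. [16] separate two-stage from end-to-end learning through correlations that the predictor omits. In our example the demands are independent, the model is correct, and the objective is ordinary transshipment profit. We know of no earlier polynomial separation in this setting.

Three known ideas enter our proofs. The bias that we exploit is a form of the optimizer's curse [17]; see [18] for corrections to it under linear objectives. Zero–one matrices with exponentially large inverses are well known [19]. The analysis of our algorithm follows the usual argument for step size $1/t$ [20].

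## 3. Preliminaries

We write $|x|$ for the $\ell_1$ norm and $x\circ x'$ for the coordinatewise product. Logarithms are natural.

### 3.1. The Exponential Newsvendor Model

Let
$$\chi(x)=e^{-x}-1+x,\qquad\text{so that}\qquad \chi(x)\ge\tfrac13\min\{x^2,1\}.$$
Put $L=\log(p/c)$. If $D$ is exponential with mean $m$ and $y\ge0$, direct integration gives
$$p\,\mathbb E\min\{y,D\}-cy=m(p-c-cL)-cm\,\chi(y/m-L),\qquad \mathbb E(y-D)^+=m\,\chi(y/m).\tag{1}$$
The optimal order is therefore $Lm$. It leaves expected unmet demand $(c/p)m$.

### 3.2. Multilocation Inventory System with Transshipment

A network consists of $n$ locations and unit shipping costs $\tau_{ij}\in[0,p]$, with $\tau_{ii}=0$. A shipment with $\tau_{ij}=p$ earns nothing, and we then say that there is no link from $i$ to $j$. With stock $y$ and demand $d$, net revenue is
$$W(y,d)=\max\Big\{\sum_{i,j}(p-\tau_{ij})f_{ij}:\ f\ge0,\ \sum_jf_{ij}\le y_i,\ \sum_if_{ij}\le d_j\Big\}.$$
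For $n=2$ and $\tau_{12}=\tau_{21}$, this is the model of [1].

By linear programming duality,
$$W(y,d)=\min\{u\cdot y+\pi\cdot d:\ u,\pi\in[0,p]^n,\ u_i+\pi_j\ge p-\tau_{ij}\}.$$
Thus $W$ is jointly concave, and it is nondecreasing and $p$-Lipschitz in each $d_i$. Let $\pi(y,d)$ be the $\pi$-part of the first optimal vertex in some fixed ordering. These *shadow prices* satisfy
$$W(y,d')\le W(y,d)+\pi(y,d)\cdot(d'-d)\qquad\text{for all }d'\ge0.\tag{2}$$

## 4. Problem Formulation

In period $t$ the firm orders $y_t\ge0$ using past data, observes the demand vector $D_t$, and transships. Unsold stock perishes.

**Assumption 1.** $D_t=\mu\circ\xi_t$, where $\mu\in(0,\infty)^n$ is unknown. The $\xi_t$ are i.i.d. copies of a nonnegative vector $\xi$ with known law, unit means and finite variances.

**Assumption 2.** The coordinates of $\xi$ are independent standard exponentials.

Both assumptions are in force except in Theorem 2, which needs only the first. Define
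$$Q(y,m)=\mathbb E\,W(y,m\circ\xi)-c|y|,\qquad V(m)=\max_{y\ge0}Q(y,m).$$
Since $Q(0,m)=0$ and $Q(y,m)\le p|m|-c|y|$, a maximizer exists, and every maximizer satisfies
$$|y|\le(p/c)|m|.\tag{3}$$

The regret of a policy is
$$R_T=\sum_{t=1}^Tr_t,\qquad r_t=V(\mu)-\mathbb E\,Q(y_t,\mu)\ge0.$$
By (1), $(p-c-cL)|\mu|\le V(\mu)\le(p-c)|\mu|$. Hence $R_T/(T|\mu|)$ agrees with the relative regret $R_T/(TV(\mu))$ reported in [1], up to factors depending only on $p$ and $c$.

## 5. Data-Driven Inventory Control Algorithms

The maximum likelihood estimate of $\mu$ is the sample mean $\hat\mu_t=t^{-1}\sum_{s\le t}D_s$. On a network, DD2LI orders $y_1=0$ and
$$y_{t+1}\in\arg\max_yQ(y,\hat\mu_t),$$
with any measurable rule for breaking ties.

Our alternative uses supergradients of $V$. The function $V$ is concave because $Q$ is jointly concave. It is also nondecreasing and $p$-Lipschitz in each coordinate. Its supergradients at interior points therefore lie in $[0,p]^n$. Taking limits shows that it has a supergradient in $[0,p]^n$ at every $m\ge0$. Let $a(m)$ be the one of least Euclidean norm.

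**SPC: Shadow-Price-Corrected Inventory Algorithm**

**Step 0. (Initialization.)** Set $m_1=0$. For $t=1,2,\dots$, perform Steps 1–3.

**Step 1. (Ordering.)** Order $y_t\in\arg\max_yQ(y,m_t)$.

**Step 2. (Reweighting.)** After observing $D_t$, set
$$Z_{t,i}=D_{t,i}\Big(1+\frac{a_i(m_t)-\pi_i(y_t,D_t)}p\Big)\in[0,2D_{t,i}].$$

**Step 3. (Estimation.)** Set $m_{t+1}=t^{-1}\sum_{s\le t}Z_s$.

### Performance Analysis

Both upper bounds rest on one inequality.

**Lemma 1.** *If $m\ge0$ and $y$ maximizes $Q(\cdot,m)$, then*
$$V(\mu)-Q(y,\mu)\le\sum_i(\mu_i-m_i)\,\mathbb E\big[(a_i(m)-\pi_i(y,\mu\circ\xi))\,\xi_i\big].\tag{4}$$
*Under Assumption 2, if $m>0$ then also $a_i(m)=\mathbb E[\pi_i(y,m\circ\xi)\xi_i]$.*

**Proof.** Concavity gives $V(\mu)\le V(m)+a(m)\cdot(\mu-m)$. By (2),
$$V(m)=Q(y,m)\le Q(y,\mu)+\sum_i(m_i-\mu_i)\,\mathbb E[\pi_i(y,\mu\circ\xi)\xi_i].$$
Since $\mathbb E\xi_i=1$, these two inequalities give (4).

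The function $W(y,\cdot)$ is Lipschitz and has gradient $\pi(y,\cdot)$ almost everywhere. When $m\circ\xi$ has a density, dominated convergence shows that $Q(y,\cdot)$ has partial derivatives $\mathbb E[\pi_i(y,m\circ\xi)\xi_i]$ at $m$. The affine function $m'\mapsto V(m)+a(m)\cdot(m'-m)$ lies above $Q(y,\cdot)$ and touches it at $m$. Its slopes therefore equal these derivatives. ∎

**Theorem 1.** *On every network with $n$ locations, DD2LI satisfies*
$$R_T\le p|\mu|\big(1+\min\{2\sqrt T,\ \sqrt n\,(1+\log T)\}\big).$$

**Proof.** Let $P^i_m$ be the law of independent coordinates with scales $m_1,\dots,m_n$, where coordinate $i$ is gamma with shape 2 and the others are exponential. By Lemma 1, the $i$th expectation in (4) is the difference between the means of $\pi_i(y,\cdot)\in[0,p]$ under $P^i_m$ and $P^i_\mu$.

With $\varphi(x)=x-1-\log x$, we have $\mathrm{KL}(P^i_m\|P^i_\mu)\le2\sum_j\varphi(m_j/\mu_j)$. Pinsker's inequality gives
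$$V(\mu)-Q(y,\mu)\le p\,|\mu-m|\min\Big\{1,\Big(\sum_j\varphi(m_j/\mu_j)\Big)^{1/2}\Big\}.$$
Take $m=\hat\mu_t$. Then $\mathbb E(m_j-\mu_j)^2=\mu_j^2/t$ and $\mathbb E\varphi(m_j/\mu_j)=\log t-\psi_0(t)\le1/t$, where $\psi_0$ is the digamma function. By Cauchy–Schwarz,
$$r_{t+1}\le p|\mu|\min\{1/\sqrt t,\ \sqrt n/t\}.$$
Sum over $t$ and use $r_1\le p|\mu|$. ∎

For $n=2$, this gives the logarithmic bound of [1] for exponential demand with an explicit constant. No compact parameter set or Lipschitz condition on the optimal order is needed. The next theorem removes the factor $\sqrt n$.

**Theorem 2.** *Under Assumption 1, let $K=1+4\max_i\mathbb E[\xi_i(\xi_i-1)^+]$. On every network, SPC satisfies*
$$R_T\le p|\mu|\big(1+K+\tfrac K2\log T\big).$$
*For exponential demands, $K=1+12/e<6$, so $R_T\le p|\mu|(7+3\log T)$.*

**Proof.** Put $e_t=m_t-\mu$, so that
$$te_{t+1}=(t-1)e_t+(Z_t-\mu).\tag{5}$$
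Given the past, $Z_{t,i}-\mu_i$ has mean $(\mu_i/p)\,\mathbb E_\xi[(a_i(m_t)-\pi_i(y_t,\mu\circ\xi))\xi_i]$. Hence (4) yields
$$\mathbb E\sum_i\frac{e_{t,i}(Z_{t,i}-\mu_i)}{\mu_i}\le-\frac{r_t}p.$$
Since $0\le Z_{t,i}\le2D_{t,i}$, we also have
$$\mathbb E(Z_{t,i}-\mu_i)^2\le\mu_i^2\,\mathbb E\max\{1,(2\xi_i-1)^2\}\le K\mu_i^2.$$

Let $\Phi_t=(t-1)^2\,\mathbb E\sum_ie_{t,i}^2/\mu_i$. Squaring (5) gives
$$\Phi_{t+1}\le\Phi_t-\frac2p(t-1)r_t+K|\mu|.$$
As $\Phi_1=0\le\Phi_{t+1}$, the sums $M_t=\sum_{s\le t}(s-1)r_s$ satisfy $M_t\le pK|\mu|t/2$. For $T\ge2$, summation by parts gives
$$\sum_{t=2}^Tr_t=\frac{M_T}{T-1}+\sum_{t=2}^{T-1}\frac{M_t}{t(t-1)}\le\frac{pK|\mu|}2(2+\log T).$$
Finally, $y_1=0$ by (3), so $r_1\le p|\mu|$. ∎

This order cannot be improved in the worst case.

**Proposition 1.** *On the network with $n$ locations and no links, for every policy and every $T$ there is a $\mu$ with*
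$$R_T\ge\tfrac12cL^2|\mu|\log(1+T/2).$$

The proof is in Appendix A.

## 6. A Network on Which Maximum Likelihood Fails

**Theorem 3.** *Fix $p>c>0$. There is a constant $b>0$ such that, for every sufficiently large $T$, there are a network with $n=\Theta(T\log^5T)$ locations and a mean vector $\mu\in(0,4]^n$ with $|\mu|=\Theta(n)$ on which DD2LI, with any tie-breaking rule, satisfies*
$$R_T\ge b\,|\mu|\,\frac{\sqrt T}{\log^{5/2}T}.$$

The network contains many copies of a small module. Each module amplifies its estimation errors into a large change in the stock of one depot. This stock is correlated with the errors, so the fitted model systematically underestimates the depot's leftover. All these leftovers go to a common clearance market. A hub fills the room that the fitted model believes to remain in that market, and the market overflows.

Throughout this section, $T$ is large and implicit constants depend only on $p$ and $c$. We write $\mathbb E_m$ for expectation over fresh demand with mean vector $m$.

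### 6.1. Construction

Set
$$\ell=\log T,\quad \Lambda=200\ell,\quad \eta=6\sqrt{\ell/T},\quad G=\lceil T\ell^3\rceil,\quad \Delta=\sqrt G\,\ell^{3/4},$$
$$w=\frac{p-c}{e^\Lambda-1}=\Theta(T^{-200}),\qquad q=p-c+w=we^\Lambda,\qquad \varepsilon=T^{-210}.$$
Let $J$ be the largest integer for which $\kappa:=2^J\Lambda\le1/(40\eta)$. Then $J=\Theta(\ell)$, $2^J\le\sqrt T$ and $\kappa=\Theta(\sqrt{T/\ell})$.

**Modules.** There are $G$ identical modules. Each contains $3J+2$ locations called *depots*:
$$z,\qquad x_0,\dots,x_J,\qquad u_0,\dots,u_{J-1},\qquad v_0,\dots,v_{J-1}.$$
We call $z$ the *output depot*. Each module also contains $3J+2$ locations called *markets*. Market $k$ is supplied by a set $N(k)$ of depots. Two markets, $A$ and $B$, have
$$N(A)=\{z,x_J,u_0\},\qquad N(B)=\{z,x_J,x_0\}.$$
For each $0\le j<J$, there are three more markets, with supplier sets
$$\{x_j,u_j\},\qquad\{x_j,v_j\},\qquad\{u_j,v_j,x_{j+1}\}.\tag{6}$$
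Since $J\ge2$, these sets have the following property:

(∗) For distinct markets $k,k'$ of a module, $N(k')\setminus N(k)$ contains a depot other than $z$.

**Other locations.** There is one further depot, the *hub* $H$. There are also two groups of *stores*: a group $\mathcal S_1$ of size $\lceil4pG/c\rceil$ and a group $\mathcal S_2$ of size $\lceil20pGJ\Lambda/c\rceil$.

**Demands.** Define nominal stocks $\bar y_z=1$, $\bar y_{u_0}=2\Lambda$, and $\bar y_j=\Lambda$ at the other module depots. Market $k$ has mean
$$\mu_k=\Lambda^{-1}\sum_{j\in N(k)}\bar y_j\in[2,4].$$
In particular, $\mu_A=3+1/\Lambda$ and $\mu_B=2+1/\Lambda$. Every store has mean 1, and every depot has mean $w^2$. Both $n$ and $|\mu|$ are $\Theta(T\ell^5)$.

**Links.** For a module depot $j$, let $\deg j\in\{2,3\}$ be the number of markets it supplies, and put $\rho_j=c-w\deg j$. Put $\rho_H=c+\varepsilon$. The links are exactly the following.

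| From $j$ | To | Net revenue $p-\tau$ |
|---|---|---|
| A module depot | Each market $k$ with $j\in N(k)$ | $\rho_j+q$ |
| An output depot or the hub | Each store in $\mathcal S_1$ | $\rho_j$ |
| Any other depot | Each store in $\mathcal S_2$ | $\rho_j$ |

All these net revenues lie in $(0,p)$. Every location may order stock at unit cost $c$.

### 6.2. The Fitted Optimal Order

The first lemma describes the amplification within a module.

**Lemma 2.** *For any vector $\sigma$ indexed by the markets of a module, the equations $\sum_{j\in N(k)}h_j=\sigma_k$ have a unique solution, and $\|h\|_\infty\le5\cdot2^J\|\sigma\|_\infty$. Moreover, $h_z=\sum_k\beta_k\sigma_k$, where*
$$\beta_A=\frac{1+2^J}2,\qquad\beta_B=\frac{1-2^J}2,\qquad\sum_k|\beta_k|\le5\cdot2^J.$$

**Proof.** Denote the right sides for the markets in (6) by $\sigma_j^1,\sigma_j^2,\sigma_j^3$. The equations are equivalent to
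$$h_{x_0}=\tfrac12(\sigma_0^1-\sigma_A+\sigma_B),\qquad h_{x_{j+1}}=2h_{x_j}+\sigma_j^3-\sigma_j^1-\sigma_j^2,$$
$$h_{u_j}=\sigma_j^1-h_{x_j},\qquad h_{v_j}=\sigma_j^2-h_{x_j},\qquad h_z=\sigma_B-h_{x_0}-h_{x_J}.$$
Induction gives $|h_{x_j}|\le(4.5\cdot2^j-3)\|\sigma\|_\infty$. The claims follow from this bound and the displayed formulas. ∎

Let
$$\mathcal M=\{m:\ |m_i/\mu_i-1|\le\eta\text{ for all }i\}.$$
For an order $y$, let $s_k=y_k+\sum_{j\in N(k)}y_j$ be the stock available to market $k$. Define the *overflow* of $\mathcal S_1$ by
$$X(y,d)=y_H+\sum_{\text{modules}}(y_z-d_A-d_B)^+-\sum_{i\in\mathcal S_1}(d_i-y_i)^+.$$
With $k$ ranging over all markets and $i$ over all stores, put
$$U(m)=\sum_km_k(q-w-w\Lambda)+\sum_im_i(p-c-cL),$$
$$\Gamma(y,m)=\sum_km_k\Big[w\,\chi\Big(\frac{s_k}{m_k}-\Lambda\Big)+\frac c2\,\chi\Big(\frac{y_k}{m_k}\Big)\Big]+\sum_icm_i\,\chi\Big(\frac{y_i}{m_i}-L\Big)\ge0.$$

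**Lemma 3.** *For every $m\in\mathcal M$ and $y\ge0$,*
$$Q(y,m)\le U(m)+\varepsilon y_H-\Gamma(y,m)-\frac c2\,\mathbb E_mX(y,D)^++2pnw^2.$$

**Proof.** Fix a demand vector $d$ and an optimal flow. Delete all shipments that earn nothing. Also delete the sales to the depots' own demand, which loses at most $2pnw^2$ in expectation.

For a depot or market $j$, let $\omega_j\ge0$ be its stock not used by the remaining flow. For a store $i$, let $\omega_i=\min\{y_i,d_i\}-f_{ii}\ge0$. Set $\rho_k=c-w$ for each market $k$, so that a sale from its own stock also earns $\rho_k+q$.

Summing over depots and markets gives $\sum_j(\rho_j-c)y_j=\varepsilon y_H-w\sum_ks_k$. The profit of the flow is therefore exactly
$$\varepsilon y_H+\sum_k\big(q\cdot\mathrm{sales}_k-ws_k\big)+\sum_i\big(p\min\{y_i,d_i\}-cy_i\big)-\sum_j\rho_j\omega_j-p\sum_i\omega_i.\tag{7}$$

At each market, $\mathrm{sales}_k\le\min\{s_k,d_k\}$ and $\omega_k\ge(y_k-d_k)^+$. The hub and the output depots send at least
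$$y_H-\omega_H+\sum_{\text{modules}}\big[(y_z-d_A-d_B)^+-\omega_z\big]$$
to $\mathcal S_1$. That group receives at most $\sum_{i\in\mathcal S_1}[(d_i-y_i)^++\omega_i]$. Hence
$$\omega_H+\sum_{\text{modules}}\omega_z+\sum_{i\in\mathcal S_1}\omega_i\ge X(y,d)^+.$$
Every $\omega$ in (7) is charged at a rate of at least $c/2$. Take expectations and apply (1), using price $q$ and cost $w$ for the markets. ∎

For $m\in\mathcal M$, define a *reference order* $y^\circ=y^\circ(m)$ as follows:

- Markets order nothing, and store $i$ orders $Lm_i$.
- The module depots solve $\sum_{j\in N(k)}y^\circ_j=\Lambda m_k$ for all markets $k$.
- The hub orders the amount for which $\mathbb E_mX(y^\circ,D)=-\Delta$.

Lemma 2, with $\sigma_k=\Lambda(m_k-\mu_k)$, shows that every module depot satisfies
$$|y^\circ_j-\bar y_j|\le20\kappa\eta\le\tfrac12.\tag{8}$$
The expected unmet demand in $\mathcal S_1$ is at least $3G$, so $y^\circ_H\ge3G-\frac32G-\Delta\ge0$. Thus $y^\circ$ is feasible, and $|y^\circ|=O(n)$.

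**Lemma 4.** *Uniformly over $m\in\mathcal M$,*
$$Q(y^\circ,m)\ge U(m)+\varepsilon y_H^\circ-O(T^{-212}).$$

**Proof.** We exhibit a flow and evaluate (7). In each module, first ship $\min\{y_z^\circ,D_A+D_B\}$ from $z$ to $A$ and $B$. Extend this to a maximum flow from depots to markets by shortest augmenting paths. Augmentation never reduces the amount leaving a depot, so $z$ retains $(y_z^\circ-D_A-D_B)^+$.

By the max-flow min-cut theorem, the unmet demand in the module's markets equals $\max_{\mathcal K}(D(\mathcal K)-y^\circ(N(\mathcal K)))^+$. Here $\mathcal K$ ranges over sets of markets, $D(\mathcal K)$ is their total demand, and $y^\circ(N(\mathcal K))$ is the total stock of their suppliers. This is at most
$$\sum_k(D_k-\Lambda m_k)^++\sum_{|\mathcal K|\ge2}\big(D(\mathcal K)-y^\circ(N(\mathcal K))\big)^+.\tag{9}$$

For $|\mathcal K|\ge2$, let $\bar m=\max_{k\in\mathcal K}m_k\le4.5$. By (∗) and (8),
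$$y^\circ(N(\mathcal K))\ge\Lambda\bar m+0.9\Lambda\ge1.2\Lambda\bar m.$$
Use $x^+\le e^{\theta x}/\theta$ with $\theta=11/(12\bar m)$. Since $\mathbb E_me^{\theta D_k}\le12$ for $k\in\mathcal K$, the second sum in (9) has expectation at most
$$5\cdot13^{3J+2}e^{-1.1\Lambda}\le T^6\cdot T^{-220}.$$
There are at most $T^2$ modules. Hence total expected market sales are at least $\sum_k\mathbb E_m\min\{\Lambda m_k,D_k\}-T^{-212}$.

Next, let every store sell its own stock, and send the remaining depot stock to unmet store demand. All of it can be sold if both of the following hold:

- $X(y^\circ,D)\le0$.
- The unmet demand in $\mathcal S_2$ is at least $9GJ\Lambda$, which bounds the stock of the depots linked to $\mathcal S_2$.

We use Bernstein's inequality [21, Theorem 2.8.1]: for independent $Y_1,\dots,Y_N$ with $\mathbb Ee^{|Y_i|/4}\le2$,
$$\mathbb P\Big(\Big|\sum_i(Y_i-\mathbb EY_i)\Big|\ge x\Big)\le2\exp\big(-b_0\min\{x^2/N,x\}\big),$$
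where $b_0>0$ is an absolute constant.

Apart from a constant, $X(y^\circ,D)$ is a sum of $O(G)$ such variables, and its mean is $-\Delta$. The first condition therefore fails with probability $e^{-\Omega(\ell^{3/2})}$. The unmet demand in $\mathcal S_2$ has mean at least $19GJ\Lambda$, so the second condition fails with probability $e^{-\Omega(G)}$.

When both conditions hold, all the $\omega$ terms in (7) vanish. Otherwise they cost at most $p|y^\circ|=O(n)$. Their expected cost is smaller than any fixed power of $1/T$. The lemma now follows from (7) and (1). ∎

**Lemma 5.** *If $m\in\mathcal M$ and $y$ is any maximizer of $Q(\cdot,m)$, then*
$$V(\mu)-Q(y,\mu)\ge\frac c2\big(\Psi(m)-\Delta-2\big),$$
*where $\Psi(m)=\mathbb E_\mu X(y^\circ(m),D)-\mathbb E_mX(y^\circ(m),D)$.*

**Proof.** Since $Q(y,m)\ge Q(y^\circ,m)$, Lemmas 3 and 4 give
$$\Gamma(y,m)+\varepsilon(y_H^\circ-y_H)\le O(T^{-212}).$$
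By (3), $y_H\le T^2$. It follows that
$$y_H\ge y_H^\circ-O(T^{-2}),\qquad\Gamma(y,m)=O(T^{-208}).$$
Because $w=\Theta(T^{-200})$, every value of $\chi$ appearing in $\Gamma$ is $O(T^{-8})$. Thus $|s_k-\Lambda m_k|$, $y_k$ and $|y_i-Lm_i|$ are $O(T^{-4})$ for all markets $k$ and stores $i$. Lemma 2 then gives $|y_z-y_z^\circ|=O(T^{-7/2})$ in every module.

Summing these errors over at most $T^2$ locations shows that $X(y,d)\ge X(y^\circ,d)-1$ for all $d$. Therefore
$$\mathbb E_\mu X(y,D)^+\ge\mathbb E_\mu X(y^\circ,D)-1=\Psi(m)-\Delta-1.$$
At the true parameter, Lemma 4 gives $V(\mu)\ge U(\mu)-o(1)$. Lemma 3 gives $Q(y,\mu)\le U(\mu)-\frac c2\mathbb E_\mu X(y,D)^++o(1)$. Subtracting proves the claim. ∎

### 6.3. Regret Analysis

It remains to show that the bias $\Psi$ exceeds the safety margin $\Delta$.

**Lemma 6.** *For $T/2\le t<T$, the event $\mathcal E=\{\hat\mu_t\in\mathcal M\}$ satisfies*
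$$\mathbb E[\Psi(\hat\mu_t);\mathcal E]\ge\frac{G\kappa}{100\,t}.$$

**Proof.** Write $m=\hat\mu_t$ and $\delta=m-\mu$. The Chernoff bound for exponential sample means gives
$$\mathbb P(\mathcal E^c)\le2ne^{-t\eta^2/3}\le2T^{-4}.$$
Let $\lambda(s;\alpha,\alpha')=\mathbb E(s-\alpha\xi_1-\alpha'\xi_2)^+$. On $\mathcal E$,
$$\Psi(m)=\sum_{\text{modules}}\big[\lambda(y_z^\circ;\mu_A,\mu_B)-\lambda(y_z^\circ;m_A,m_B)\big]-\sum_{i\in\mathcal S_1}\big(e^{-Lm_i}-m_ie^{-L}\big).\tag{10}$$

Each store term equals $-(L+1)e^{-L}\delta_i+O(\delta_i^2)$. Since $\mathbb E\delta_i=0$, Cauchy–Schwarz gives $\mathbb E[\delta_i;\mathcal E]=O(T^{-2})$. The store terms thus contribute $O(G/t)$ in expectation.

Now fix a module and let $h=\Lambda\sum_k\beta_k\delta_k$. On $\mathcal E$, we have $y_z^\circ=1+h$ and $|h|\le\frac12$. The $L^4$ norms satisfy
$$\|\delta_k\|_{L^4}=O(1/\sqrt t),\qquad\|h\|_{L^4}=O(\kappa/\sqrt t).\tag{11}$$
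The function $\lambda$ is smooth on $(0,\infty)^3$. Its derivatives in the two means, at $(\mu_A,\mu_B)$, are $-\psi_A(s)$ and $-\psi_B(s)$, where
$$\psi_k(s)=\mathbb E[\xi_k;\ \mu_A\xi_A+\mu_B\xi_B<s].$$
Taylor's theorem on $[\frac12,\frac32]\times[1,4]^2$ shows that, on $\mathcal E$, the module's term in (10) is
$$\sum_{k\in\{A,B\}}\Big[\big(\psi_k(1)+\psi_k'(1)h\big)\delta_k+O\big(\delta_k^2+|\delta_k|h^2\big)\Big].\tag{12}$$

By (11), the remainder has expectation $O(1/t+\kappa^2/t^{3/2})$. This is $o(\kappa/t)$, because $\kappa\to\infty$ and $\kappa/\sqrt t\to0$. Removing the restriction to $\mathcal E$ changes the expectation of the main term by $O(T^{-2})$, again by Cauchy–Schwarz.

The $\delta_k$ are independent and centered, with variances $\mu_k^2/t$. The unrestricted expectation of the main term is therefore
$$\frac\Lambda t\sum_{k\in\{A,B\}}\beta_k\mu_k^2\psi_k'(1)\ \ge\ \frac{\kappa\gamma}{2t},\qquad\gamma=\mu_A^2\psi_A'(1)-\mu_B^2\psi_B'(1),$$
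where we used Lemma 2 and $\psi_k'\ge0$.

To bound $\gamma$, let $g(x)=(\mu_A\mu_B)^{-1}e^{-x/\mu_A-(1-x)/\mu_B}$. On $[0,1]$, this function is increasing and at least $e^{-1/2}/12$. Since $\mu_A=\mu_B+1$,
$$\gamma=\int_0^1\big(\mu_Ax-\mu_B(1-x)\big)g(x)\,dx=\int_0^1xg(x)\,dx+\mu_B\int_0^1(2x-1)g(x)\,dx\ge\frac{e^{-1/2}}{24}>\frac1{40}.$$
Each module thus contributes at least $(\frac1{80}-o(1))\kappa/t$. Summing in (10) proves the lemma. ∎

**Proof of Theorem 3.** Regret is nonnegative outside $\mathcal E$. For $T/2\le t<T$, Lemmas 5 and 6 give
$$r_{t+1}\ge\frac c2\Big(\frac{G\kappa}{100\,t}-\Delta-2\Big).$$
Here $G\kappa/t=\Theta(\sqrt T\,\ell^{5/2})$, whereas $\Delta=\Theta(\sqrt T\,\ell^{9/4})$. Hence $r_{t+1}=\Omega(\sqrt T\,\ell^{5/2})$ in at least $T/3$ periods. Dividing the sum by $|\mu|=\Theta(T\ell^5)$ completes the proof. ∎

**Corollary 1.** *Fix $p>c>0$. Let $C^*(n)$ be the least constant such that DD2LI satisfies $R_T\le C^*(n)|\mu|\log T$ for all $T\ge2$, all networks with at most $n$ locations, all $\mu$ and all tie-breaking rules. There is $b'>0$ such that, for large $n$,*
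$$\frac{b'\sqrt n}{\log^6n}\le C^*(n)\le4p\sqrt n.$$
*The corresponding constant for SPC is at most $14p$ for every $n$.*

**Proof.** The upper bounds follow from Theorems 1 and 2. For the lower bound, apply Theorem 3 with $T=\lfloor n/(C\log^5n)\rfloor$, where $C$ is large enough that the network has at most $n$ locations. ∎

## 7. Conclusions

For independent exponential demand, the logarithmic guarantee of DD2LI extends to every transshipment network. Its worst-case constant per unit of demand, however, grows like $\sqrt n$ up to logarithmic factors. With slightly more locations than periods, its regret per unit of demand can be nearly $\sqrt T$. Reweighting the observations by shadow prices restores $O(\log T)$ on all networks at once.

The example is an asymptotic worst case. It uses one-way links, depots with very small demand, and finely tuned shipping costs, and it treats the optimization step as exact. We have not optimized its constants. It remains open whether a polynomial loss can occur when shipping costs form a metric, and whether the guarantee of SPC can be achieved from censored sales.

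## Appendix A. Proof of Proposition 1

Draw the rates $1/\mu_i$ independently from the gamma law with shape 2 and rate 1, so that $\mathbb E\mu_i=1$. Without links, the Bayesian problem separates across locations.

At one location in period $t$, the posterior has shape $\alpha=t+1$ and rate $\zeta=1+\sum_{s<t}D_s$. The predictive survival function is $(1+x/\zeta)^{-\alpha}$. The best order is $\zeta(e^{L/\alpha}-1)$, and its conditional expected profit is
$$\frac\zeta{\alpha-1}\Big[p-c-c\alpha\big(e^{L/\alpha}-1\big)\Big].$$
We have $\mathbb E\zeta=\alpha-1$, and the clairvoyant expected profit is $p-c-cL$. Every policy therefore has Bayes regret at least
$$c\big[\alpha(e^{L/\alpha}-1)-L\big]\ge\frac{cL^2}{2(t+1)}$$
at each location in period $t$.

Summing over locations and periods shows that $R_T-\frac12cL^2|\mu|\log(1+T/2)$ has nonnegative prior mean. It is thus nonnegative for some $\mu$. ∎
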